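# An entropy law for the sampled-data stabilization of LPV systems with slowly varying parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled-data controllers for Linear Parameter-Varying (LPV) systems are designed from sufficient conditions, which leave open how often the input really has to be updated. We settle this question in the limit where the bound $\nu$ on the parameter rates tends to zero. Update instants are separated by a fixed minimum time and may depend on the sampled parameters, but not on the state. If all frozen models are stabilizable and an excitation condition holds, the least number of actuator updates per unit time with which a causal controller can stabilize the system is $(\bar h+o(1))/\log(1/\nu)$. Here $\bar h$ is the largest sum of the real parts of the unstable frozen poles. The spectrum and the number of inputs are arbitrary, and the excitation condition is generic for polynomial systems whose actuators are updated one at a time.

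We then consider periodic updates of all $m$ inputs. For unstable systems that have no imaginary-axis poles and satisfy the corresponding excitation condition everywhere, Briat's clock-dependent LMIs certify a fixed fraction of the largest tolerable $\nu$ for all long periods. If the unstable poles are also real and simple and the inputs are in general position, this $\nu$ decays exponentially in the period, and the exponent is the worst-case sum of every $m$-th unstable pole. For controllable single-input systems whose poles are all real, simple and positive, we find the leading constant and prove that the LMIs attain it.

## 1 Introduction

LPV models are the usual starting point for the design of gain-scheduled controllers. A digital implementation reads the state and the parameters at isolated instants and holds the input in between, while the parameters continue to drift. This situation has been treated by discretization [2], input-delay models [3] and looped-functionals [4]; see [5] for the time-invariant theory. Briat [1] used clock- and parameter-dependent Lyapunov functions to obtain design conditions in the form of linear matrix inequalities (LMIs). Such methods are compared through the longest sampling interval they certify for a given bound $\nu$ on the parameter rates. Since the conditions are only sufficient, two questions remain. How often must the input be updated, whatever the controller? And how much is lost by using the LMIs?

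Questions of the first kind have exact answers in networked control. The data-rate theorem [6, 7] identifies the open-loop entropy as the least bit rate that permits stabilization. The same quantity governs logarithmic quantization [8], fading channels [9] and multi-input systems with uncertain input channels [10]. The closest result known to us is that of Chen and Qiu [11], who include multirate sampling. In [10, 11] the errors enter through the input channels, and the designer distributes capacity among them. A drifting parameter acts differently. It perturbs the whole model, so that a large signal in one loop can disturb every unstable mode, and the designer can choose only when each actuator is updated.

Our first objective is to show that an entropy law holds nevertheless. Let $\mathcal R(\nu)$ be the least number of actuator updates per unit time that permits stabilization, among schedules that respect a minimum separation and depend only on the sampled parameters. For systems with stabilizable frozen models, and under an excitation condition, we prove that

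$$
\lim_{\nu\to0}\ \mathcal R(\nu)\log\frac1\nu=\max_{\rho\in\mathcal P}\sum_{i=1}^n\max\{\operatorname{Re}\lambda_i(A(\rho)),0\}.
$$

One update of one actuator is therefore worth $\log(1/\nu)$ nats, although nothing is quantized and all measurements are exact. The lower bound covers nonlinear controllers with unlimited memory. The upper bound needs no excitation and is attained by a linear controller. This controller also tolerates state and parameter jumps at unknown instants, under a dwell-time of order $\log(1/\nu)$.

Our second objective is to assess the LMIs of [1] under periodic sampling with a long period. For unstable, hyperbolic and everywhere excited systems, they lose at most a constant factor in $\nu$ against all causal controllers. When the unstable poles $a_1>a_2>\cdots$ are real and the inputs are in general position, the exponent of the tolerable rate is the largest value of $a_1+a_{m+1}+a_{2m+1}+\cdots$. Periodic simultaneous updates are then asymptotically optimal for one input and strictly wasteful for several. For controllable single-input systems with only real, simple and positive poles, the LMIs give the exact leading constant.

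Several ideas are borrowed. The lower bound adapts the volume and second-moment arguments of [6, 7, 9]. The schedule is built greedily from a Gramian determinant, as in actuator selection and scheduling [12, 13], and its updates are counted by a potential argument familiar from [14]. Disturbance feedback [15] and the use of Gramians as inverse Lyapunov matrices [16] are classical.

**Outline.** Section 2 defines the controllers and the excitation condition. Section 3 proves the entropy law. Section 4 treats periodic sampling and revisits the three sampled-data examples of [1].

**Notations.** Vector norms are Euclidean, matrix norms are induced, $\operatorname{Sym}[M]=M+M^\top$ and $\partial_i=\partial/\partial\rho_i$. A matrix is hyperbolic if it has no eigenvalue on the imaginary axis. The positive constants $c,C$ may change from line to line. They may depend on the system and on quantities fixed beforehand, but never on $\nu$ or on the period $T$. We write $f\asymp g$ if $cg\le f\le Cg$.

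## 2 Preliminaries

We consider the system

$$
\dot x(t)=A(\rho(t))x(t)+B(\rho(t))u(t),\qquad x(0)=x_0, \tag{1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $A,B$ are continuously differentiable on a compact box $\mathcal P\subset\mathbb R^N$ with nonempty interior. The set $\mathscr P_\nu$ consists of the Lipschitz trajectories $\rho:\mathbb R_{\ge0}\to\mathcal P$ with $|\dot\rho_i|\le\nu$ almost everywhere. While the input is held, $z=(x,u)$ obeys $\dot z=A_a(\rho)z$. We use the matrices

$$
A_a=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad E_i=\begin{bmatrix}\partial_iA&\partial_iB\end{bmatrix}.
$$

A minimum separation $T_{\min}>0$ and a bound $r\in\{1,\dots,m\}$ on the number of simultaneous updates are fixed.

**Definition 1 (Protocol).** A protocol generates instants $0=t_0<t_1<\cdots$ with $T_k:=t_{k+1}-t_k\ge T_{\min}$, and sets $I_k\subset\{1,\dots,m\}$ with $1\le|I_k|\le r$. The input equals a constant $u_k$ on $(t_k,t_{k+1}]$. This constant agrees with $u_{k-1}$ outside $I_k$, and $u_{-1}=0$. Both $I_k$ and $t_{k+1}$ are functions of $\rho(t_0),\dots,\rho(t_k)$. The new input values are arbitrary functions of the restrictions of $x$ and $\rho$ to $[0,t_k]$.

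The protocol is *stabilizing* if there are $c_1,c_2>0$ such that $|z(t)|\le c_1e^{-c_2t}|x_0|$ for all $t$, $x_0$ and $\rho\in\mathscr P_\nu$. Its *update rate* is

$$
\sup_{\rho\in\mathscr P_\nu}\ \limsup_{t\to\infty}\ \frac1t\sum_{t_k<t}|I_k|.
$$

We denote by $\mathcal R(\nu)$ the infimum of the update rates of stabilizing protocols.

This includes periodic and multirate sampling, prescribed aperiodic sequences and parameter-scheduled periods, subject to the two limits above. The frozen entropy and its maximum are

$$
h(\rho)=\sum_{i=1}^n\max\{\operatorname{Re}\lambda_i(A(\rho)),0\},\qquad \bar h=\max_{\rho\in\mathcal P}h(\rho).
$$

Constant trajectories are admissible, so the following assumption is necessary for stabilization.

**Assumption 2.** The pair $(A(\rho),B(\rho))$ is stabilizable for every $\rho\in\mathcal P$.

A lower bound also requires that the parameters affect the system: if $A$ and $B$ are constant, finitely many updates cancel the unstable modes exactly. Let $\mathcal U(\rho)$ be the real spectral subspace of $A(\rho)^\top$ for the eigenvalues with positive real part. Let $\mathcal Z_r$ be the set of vectors $(x,u)$ in which $u$ has at most $r$ nonzero entries.

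**Definition 3 (Excitation).** The system is *$r$-excited at $\rho$* if, for all nonzero $q\in\mathcal U(\rho)$ and all nonzero $z\in\mathcal Z_r$, at least one of the functions

$$
s\mapsto q^\top e^{-A(\rho)s}E_k(\rho)e^{A_a(\rho)s}z,\qquad k=1,\dots,N, \tag{2}
$$

is not identically zero.

**Proposition 4 (Genericity).** *Let $r\le N$, which always holds for $r=1$. Among polynomial systems of degree at most a given positive integer, all those outside a proper algebraic set are $r$-excited on a dense subset of $\mathcal P$.*

*Proof.* Fix $\rho$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$ and put $\lambda_0=0$. With $\mathbf 1$ the vector of ones, put $p_i^\top=\mathbf 1^\top\operatorname{adj}(\lambda_iI-A)$ and $v_i=\operatorname{adj}(\lambda_iI-A)\mathbf 1$. Suppose that:

- (a) the numbers $\lambda_j-\lambda_i$, for $i\ne j$ in $\{0,\dots,n\}$, are pairwise distinct;
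- (b) $p_i^\top(\partial_1A)v_j\ne0$ for all $i,j\ge1$;
- (c) for each $i\ge1$, all maximal minors of the $r\times m$ matrix with rows $p_i^\top(\partial_kB-(\partial_kA)A^{-1}B)$, $k\le r$, are nonzero.

The $p_i$ and $v_i$ are then bases of left and right eigenvectors. Write $q=\sum q_ip_i$ and $x=\sum z_jv_j-A^{-1}Bu$. The function (2) equals

$$
\sum_{i,j}q_iz_j\,p_i^\top(\partial_kA)v_j\,e^{(\lambda_j-\lambda_i)s}+\sum_iq_i\,p_i^\top\big(\partial_kB-(\partial_kA)A^{-1}B\big)u\,e^{-\lambda_is}.
$$

Assume that it vanishes for every $k$, and choose $i$ with $q_i\ne0$. The coefficients of $e^{-\lambda_is}$ give $u=0$. Those of $e^{(\lambda_j-\lambda_i)s}$ give $z_j=0$ for $j\ne i$, and the constant term then gives $z_i=0$. Hence the system is $r$-excited at $\rho$.

Multiply all the quantities that (a)–(c) require to be nonzero, using ordered pairs in (a), and clear the powers of $\det A$. The product is symmetric in the eigenvalues, so it is a polynomial in the entries of $A,B,E_1,\dots,E_N$. Taking $A$ diagonal shows that it is not the zero polynomial. At a fixed $\rho$ it thus vanishes only for a proper algebraic set of systems. For any other system it is a nonzero polynomial in $\rho$. ♦

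The next lemma turns excitation into a multiplicative noise that is invisible in the parameter samples.

**Lemma 5 (Random excursions).** *Let $\mathcal K\subset\mathcal P$ be a single point, or a compact set on which $A$ is hyperbolic. Assume that the system is $r$-excited on $\mathcal K$. There are $c,C,\nu_0>0$ with the following property. For every $\rho_\circ\in\mathcal K$ and $\nu\le\nu_0$, there is a random element of $\mathscr P_\nu$, with finitely many outcomes and equal to $\rho_\circ$ outside $(0,T_{\min})$, along which a held input gives*

$$
x(T)=e^{AT}\Big(x+\int_0^Te^{-As}B\,ds\;u+Wz\Big),\qquad T\ge T_{\min}. \tag{3}
$$

*Here $z=(x,u)$ is the initial value, $A$ and $B$ are evaluated at $\rho_\circ$, and the random matrix $W$ does not depend on $T$ or $z$. It satisfies*

$$
\|W\|\le C\nu,\qquad \operatorname{Var}(q^\top Wz)\ge c\nu^2|q|^2|z|^2\quad\text{for } q\in\mathcal U(\rho_\circ),\ z\in\mathcal Z_r. \tag{4}
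$$

*Proof.* Let $\phi\ge0$ be smooth, supported in $(0,T_{\min})$, with $|\dot\phi|\le1$. Move the $i$-th parameter by $\nu\phi(s)$ towards the farther face of $\mathcal P$. This trajectory is admissible for small $\nu$. Variation of constants gives (3) with

$$
W=\pm\nu\int_0^{T_{\min}}\phi(s)e^{-As}E_ie^{A_as}ds+o(\nu),
$$

uniformly in $\rho_\circ$.

The triples $(\rho_\circ,q,z)$ with $\rho_\circ\in\mathcal K$ and unit vectors $q\in\mathcal U(\rho_\circ)$, $z\in\mathcal Z_r$ form a compact set. The functions (2) are analytic, so for each triple some pair $(i,\phi)$ makes the first-order term of $q^\top Wz$ nonzero. By compactness, finitely many pairs give matrices $W^1,\dots,W^\ell$ with $\max_j|q^\top W^jz|\ge c\nu$ for all triples and all small $\nu$.

Add the constant trajectory, for which $W^0=0$, and draw uniformly among these $\ell+1$ trajectories. The variance is $(\ell+1)^{-2}\sum_{j<j'}|q^\top(W^j-W^{j'})z|^2$, which proves (4). ♦

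## 3 Stabilization with the least number of updates

Section 3.1 bounds the update rate from below and Section 3.2 constructs a protocol. The two bounds are combined in Section 3.3.

### 3.1 A lower bound for all causal controllers

**Theorem 6 (Necessary update rate).** *Assume that the system is $r$-excited at $\rho_\circ$. Then there are $C,\nu_0>0$ such that*

$$
\mathcal R(\nu)\ge\frac{h(\rho_\circ)}{\log(C/\nu)}\qquad\text{for all }0<\nu\le\nu_0.
$$

*Proof.* We may assume that $h:=h(\rho_\circ)>0$ and $\nu_0<1$. Consider a stabilizing protocol. Draw $x_0$ uniformly among the coordinate vectors, and start an independent copy of the excursion of Lemma 5 at each $t_k$. All parameter samples equal $\rho_\circ$, so the $t_k$ and $I_k$ are deterministic. The matrix $W_k$ of the $k$-th excursion is independent of $z_k=(x(t_k),u_k)$. Write $\bar W=\mathbb EW_k$.

Let the orthonormal columns of $Q$ span $\mathcal U(\rho_\circ)$. Then $Q^\top A=A_+Q^\top$ with $\operatorname{tr}A_+=h$. Put $y_k=Q^\top x(t_k)$.

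For random vectors $a$ and $b$, project each entry of $a$ orthogonally in $L^2$ onto the linear span of the entries of $b$. Denote by $\mathsf C(a\,|\,b)$ the second-moment matrix of the residual. It can only decrease when entries are added to $b$. We follow the determinant of

$$
\Sigma_k=\mathsf C(y_k\,|\,u_{k-1}),\qquad \Sigma_0=I/n.
$$

The vector $\xi_k=Q^\top(W_k-\bar W)z_k$ is orthogonal to $z_k$. Hence (3) gives

$$
\Sigma_{k+1}=e^{A_+T_k}\,\Xi\,e^{A_+^\top T_k},\qquad \Xi=\mathsf C(y_k+Q^\top\bar Wz_k\,|\,u_k)+\mathbb E\xi_k\xi_k^\top. \tag{5}
$$

Assume inductively that $\Sigma_k\succ0$. Let $v$ collect the entries of $u_k$ outside $I_k$, which are also entries of $u_{k-1}$. Let $\tilde z$ be the residual of $z_k$ with respect to $v$, and put $s=\mathbb E|\tilde z|^2$. Then

$$
\Sigma_k\preceq sI,\qquad \mathsf C(Q^\top\bar Wz_k\,|\,u_k)\preceq C\nu^2sI. \tag{6}
$$

In particular $s>0$. The vector $\tilde z$ takes its values in $\mathcal Z_r$, and $\mathbb Ez_kz_k^\top\succeq\mathbb E\tilde z\tilde z^\top$. Since $z\mapsto\operatorname{Var}(q^\top Wz)$ is a positive semidefinite quadratic form, (4) yields

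$$
\mathbb E\xi_k\xi_k^\top\succeq c\nu^2sI. \tag{7}
$$

Put $\Sigma'=\mathsf C(y_k\,|\,u_{k-1},u_k)$. By (6) and (7),

$$
\Sigma'+\nu^2sI\preceq\mathsf C(y_k\,|\,u_k)+\nu^2sI\preceq2\,\mathsf C(y_k+Q^\top\bar Wz_k\,|\,u_k)+C\nu^2sI\preceq C\,\Xi.
$$

The matrix $\Sigma_k-\Sigma'$ is positive semidefinite, with norm at most $s$ and rank at most $|I_k|$. Therefore

$$
\det\Sigma_k\le(1+\nu^{-2})^{|I_k|}\det(\Sigma'+\nu^2sI)\le(C/\nu)^{2|I_k|}\det\Xi,
$$

where we used $|I_k|\ge1$. With (5), this gives $\Sigma_{k+1}\succ0$ and, by iteration,

$$
\log\det\Sigma_k\ge\log\det\Sigma_0+2ht_k-2\log(C/\nu)\sum_{j<k}|I_j|.
$$

The left-hand side is bounded above because the protocol is stabilizing. Dividing by $t_k$ and letting $k\to\infty$ proves the result. ♦

Only uniform boundedness of the state was used. The projection onto the held inputs is what allows the excitation condition to be restricted to $\mathcal Z_r$. For $r=1$, it lets a single parameter suffice for any number of actuators.

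### 3.2 A protocol attaining the bound

**Theorem 7 (Sufficient update rate).** *Let Assumption 2 hold and let $\eta>0$. For all sufficiently small $\nu$, there is a stabilizing protocol that updates one actuator at a time and has update rate at most $(\bar h+\eta)/\log(1/\nu)$. It reads $x$ and $\rho$ only at the update instants and is linear in the state samples.*

*Moreover, let $J$ be a bounded matrix-valued function on $\mathcal P$. There is $C>0$ such that the protocol remains stabilizing when, at unknown instants at least $C\log(1/\nu)$ apart, the state jumps to $J(\rho)x$ and the parameter jumps arbitrarily within $\mathcal P$.*

*Proof.* Fix $\varepsilon\in(0,1/10)$ and put $L=\log(1/\nu)$. Constants may depend on $\varepsilon$, and $\nu$ is small. The protocol works in consecutive blocks. Each block is planned from the parameter value $\rho_*$ read at its start, which we take as time zero.

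*Step 1: local models.* At any point of $\mathcal P$, separate the eigenvalues in the closed right half-plane from the others. On a small compact neighborhood, a continuous change of coordinates $x\mapsto(y,y')$ turns $A$ into $\operatorname{diag}(A_+,A_-)$, with

$$
\|e^{-A_+t}\|\le Ce^{\varepsilon^2t},\qquad \|e^{A_-t}\|\le Ce^{-ct},\qquad t\ge0.
$$

Let $d\le n$ be the dimension of $y$ and $B_+$ its input matrix. The pair $(A_+,B_+)$ is controllable at the chosen point. A controllable pair stays controllable under sample-and-hold for all steps outside a discrete set [17]. We can thus choose $\Delta\ge T_{\min}$ and shrink the neighborhood so that

$$
F=e^{A_+\Delta},\qquad [g_1\ \cdots\ g_m]=\int_0^\Delta e^{A_+s}B_+\,ds
$$

is a controllable pair throughout it. Finitely many such neighborhoods cover $\mathcal P$, so all constants are uniform. Select one that contains $\rho_*$ and evaluate the matrices at $\rho_*$. Note that $\det F\le e^{\bar h\Delta}$.

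*Step 2: the block.* The block has length $S=K\Delta=L/\varepsilon+O(1)$, where $K-m$ is a multiple of $n+1$. Updates occur on the grid $k\Delta$, $0\le k<K$, which has three parts.

- In the first $m(n+1)$ grid points, each actuator in turn is updated $n+1$ times, the last time to zero.
- The middle part is divided into windows of $n+1$ points, each containing at most one update.
- In the last $m$ points, each actuator in turn is set to zero.

An update of actuator $j$ at a point $a$ of the middle part defines a *pulse* $\pi=(j,a,b)$, where $b$ is the next update of that actuator. For $0\le k\le K$, put

$$
f_{\pi,k}=\sum_{l=\max(a,k)}^{b-1}F^{k-l-1}g_j,\qquad X_k=F^{k-K}(F^{k-K})^\top+\sum_{\pi:\,a\ge k}f_{\pi,k}f_{\pi,k}^\top.
$$

The sequence $k\mapsto f_{\pi,k}$ is a trajectory of the frozen model under a pulse of height $-1$, and it vanishes for $k\ge b$. Since $\|F^{-l}\|\le C\nu^{-\varepsilon}$ for $0\le l\le K$ and $K=O(L)$, any choice of pulses gives

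$$
|f_{\pi,k}|\le CK\nu^{-\varepsilon},\qquad \|X_k\|\le\nu^{-3\varepsilon}. \tag{8}
$$

*Step 3: choice of the pulses.* If $d=0$, use no pulses. Otherwise put $\delta=\nu^{2-8\varepsilon}$ and process the windows backward in time. For the window $\{k,\dots,k+n\}$, let $Y$ be the value of $X_k$ given by the pulses chosen so far. If $Y\succeq\delta I$, leave the window empty.

If not, let $q$ be a unit eigenvector for the smallest eigenvalue of $Y$. Let $b_j>k+n$ be the next scheduled update of actuator $j$. For $k\le a<k+n$,

$$
q^\top f_{(j,a,b_j),k}-q^\top f_{(j,a+1,b_j),k}=q^\top F^{k-a-1}g_j.
$$

By controllability, one of these differences has modulus at least a uniform positive constant. Hence some pulse $\pi$ starting in the window has $|q^\top f_{\pi,k}|\ge c$. Add this pulse. Then

$$
\det X_k=(1+f_{\pi,k}^\top Y^{-1}f_{\pi,k})\det Y\ge(c/\delta)\det Y. \tag{9}
$$

Crossing a nonempty window thus multiplies the determinant by at least $c/\delta\ge1/\nu$. A maximal run of consecutive nonempty windows starts from a matrix that is at least $\delta I$, whose determinant is at least $\nu^{2d}$. By (8), the determinant never exceeds $\nu^{-d}$. So a run contains at most $3d$ windows. Each backward grid step reduces the smallest eigenvalue by at most a constant factor. It follows that

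$$
X_k\succeq c\,\delta I,\qquad 0\le k\le K. \tag{10}
$$

*Step 4: number of updates.* Let $M$ be the number of pulses. From $X_K=I$, (8) and (9),

$$
e^{-2\bar hS}(c/\delta)^M\le\det X_0\le\nu^{-3\varepsilon n},\qquad\text{so}\qquad M\le\frac{2\bar hS+3\varepsilon nL}{(2-8\varepsilon)L-C}.
$$

The block contains $M+m(n+2)$ updates. Hence $L$ times the update rate is at most

$$
\frac{\bar h+2\varepsilon^2n}{1-4\varepsilon}+\varepsilon m(n+2)+o(1).
$$

This is below $\bar h+\eta$ when $\varepsilon$, and then $\nu$, are small enough.

*Step 5: the control law.* Let $\bar z$ be the supremum of $|z|$ over the block. Regard (1) as the frozen model with an additive disturbance, whose norm is at most $C\nu S\bar z$. On the grid, this disturbance adds a term $w_k$ to the recursion for $y(k\Delta)$, with $|w_k|\le CK\nu\bar z$.

The input is $u^0+u^1$. The term $u^0$ is supported in the first part of the block and steers $y(0)$ to zero in the frozen model. This is possible because the $n$ free values of actuator $j$ generate the smallest $F$-invariant subspace containing $g_j$, and these subspaces span $\mathbb R^d$. The least-norm choice is linear in $y(0)$, with uniformly bounded gain. The frozen response $z^0$ to $x(0)$ and $u^0$ therefore satisfies $|z^0(t)|\le Ce^{-ct}|x(0)|$.

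The term $u^1$ gives the pulse $\pi=(j,a,b)$ the height

$$
-\sum_{k=1}^a\theta_{\pi,k},\qquad \theta_{\pi,k}=f_{\pi,k}^\top X_k^{-1}w_k.
$$

This can be computed from the samples. Indeed, let $k'<k''\le a$ be consecutive update points. For $k'<k\le k''$ we have $f_{\pi,k}^\top X_k^{-1}=f_{\pi,k''}^\top X_{k''}^{-1}F^{k''-k}$. The sum $\sum_{k'<k\le k''}F^{k''-k}w_k$ is the difference between $y(k''\Delta)$ and its frozen prediction from the preceding sample.

*Step 6: contraction.* Put $\theta_{0,k}=(F^{k-K})^\top X_k^{-1}w_k$. By the definition of $X_k$ and (10),

$$
w_k=F^{k-K}\theta_{0,k}+\sum_{\pi:\,a\ge k}f_{\pi,k}\theta_{\pi,k},\qquad |\theta_{0,k}|^2+\sum_{\pi:\,a\ge k}\theta_{\pi,k}^2=w_k^\top X_k^{-1}w_k\le(CK\nu^{4\varepsilon}\bar z)^2.
$$

At a grid point $l\ge k$, the joint effect on $y$ of $w_k$ and of the pulse heights $-\theta_{\pi,k}$ is

$$
F^{l-K}\theta_{0,k}+\sum_{\pi:\,a\ge k}f_{\pi,l}\theta_{\pi,k}.
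$$

Sum over $k$ and use (8). Both $u^1$ and the deviation of $y$ from its nominal value are at most $CK^4\nu^{3\varepsilon}\bar z$ on the grid. The same bound holds between grid points, and also for $y'$ because $A_-$ is uniformly stable. Thus $|z-z^0|\le\nu^{2\varepsilon}\bar z$ throughout the block. It follows that

$$
\bar z\le C|x(0)|,\qquad |x(S)|\le C(e^{-cS}+\nu^{2\varepsilon})|x(0)|\le\nu^{c'}|x(0)|
$$

for some $c'>0$. The block ends with $u=0$, so concatenating blocks gives uniform exponential stability.

*Step 7: jumps.* The number of updates in a block is bounded independently of $\nu$. Each new value is a linear function of the samples and earlier inputs of the block, with coefficients at most $\nu^{-C}$. The flow between updates has norm at most $e^{CS}\le\nu^{-C}$. A block containing one jump therefore amplifies the state by at most $\nu^{-C'}$, and it still ends with $u=0$. If the jumps are separated by a sufficiently large multiple of $L$, then each such block is followed by at least $2C'/c'$ blocks without jumps. This preserves uniform exponential stability. ♦

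The schedule inserts an update only when some direction is about to become too expensive to correct. By (9), each insertion then recovers nearly the full amount allowed by Theorem 6. The freedom to move an update within its window avoids pathological sampling, so no hypothesis on the spectrum is needed.

### 3.3 The entropy law

**Theorem 8 (Entropy law).** *Let Assumption 2 hold. Assume that $\bar h$ is the supremum of $h$ over the points at which the system is $r$-excited. Then, for the protocols of Definition 1,*

$$
\lim_{\nu\to0}\mathcal R(\nu)\log(1/\nu)=\bar h.
$$

*For $r\le N$, the second assumption holds for all polynomial systems of a given positive maximal degree outside a proper algebraic set.*

*Proof.* Theorem 7 bounds the upper limit by $\bar h$. Theorem 6 bounds the lower limit by $h(\rho_\circ)$ at every excited point. The last assertion follows from Proposition 4 and the continuity of $h$. ♦

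Under these assumptions, the limit does not depend on $T_{\min}$, on the number of actuators or on how they are coupled to the modes.

## 4 Stabilization under periodic sampling

We now take $r=m$ and $t_k=kT$, and update all the inputs at every instant. Let $\nu^*(T)$ be the supremum of the rates $\nu$ for which some causal controller with this schedule is stabilizing. The supremum of the empty set is taken to be zero.

### 4.1 The clock-dependent conditions

We recall the conditions of [1, Section 5.2] for a constant period and no state jumps, written in terms of the time $\tau$ elapsed since the last sample. They ask for a continuously differentiable symmetric matrix $Z(\tau,\rho)$ with $Z(T,\rho)\succ0$, a matrix $U(\rho)$ and a scalar $\varepsilon>0$ such that

$$
\partial_\tau Z+\sum_{i=1}^N\mu_i\partial_iZ\succeq\operatorname{Sym}[A_aZ], \tag{11}
$$

$$
\begin{bmatrix}-Z(T,\rho)+\varepsilon I&\big(J_0Z(T,\rho)+B_0U(\rho)\big)^\top\\ \star&-Z(0,\rho)\end{bmatrix}\preceq0 \tag{12}
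$$

for all $\tau\in[0,T]$, $\rho\in\mathcal P$ and $\mu\in\{-\nu,\nu\}^N$. Here $J_0=\operatorname{diag}(I_n,0)$ and $B_0=[0\ \ I_m]^\top$. By [1], feasibility implies that the gain $U(\rho)Z(T,\rho)^{-1}$, applied to $(x(t_k),u_{k-1})$, is stabilizing. The supremum $\nu_{\rm LMI}(T)$ of the feasible rates therefore satisfies

$$
\nu_{\rm LMI}(T)\le\nu^*(T).
$$

We denote the blocks of $Z$ by $Z_{xx}$, $Z_{ux}$ and $Z_{uu}$.

**Lemma 9.** *Let $Z\succ0$ be continuous, with $Z_{xx}(T,\rho)\prec Z_{xx}(0,\rho)$ on $\mathcal P$. Then (12) holds for some $U$ and $\varepsilon$, and the resulting controller is $u_k=K(\rho(t_k))x(t_k)$ with $K=Z_{ux}(0,\cdot)Z_{xx}(0,\cdot)^{-1}$.*

*Proof.* Put $U=[K\ \ 0]Z(T,\cdot)$ and $J_a=J_0+B_0[K\ \ 0]$. The matrix $Z(0,\cdot)-J_aZ(T,\cdot)J_a^\top$ is congruent to a block-diagonal matrix. Its blocks are $Z_{xx}(0,\cdot)-Z_{xx}(T,\cdot)$ and the Schur complement of $Z_{xx}(0,\cdot)$ in $Z(0,\cdot)$. Both are positive definite. A Schur complement and the compactness of $\mathcal P$ give (12). ♦

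The designs below thus do not use the filter term of [1], which feeds back the previous input.

### 4.2 Optimality up to a constant factor

Define

$$
\Gamma_l=\int_{lT}^{(l+1)T}e^{-A(\rho)s}B(\rho)\,ds,\qquad \sigma(T,\rho)=\min_{q\in\mathcal U(\rho),\ |q|=1}\Big(\sum_{l=1}^n|q^\top\Gamma_l|^2\Big)^{1/2}.
$$

The sum starts at $l=1$ because an error created just after a sample cannot be corrected before the next one.

**Theorem 10 (Periodic sampling).** *Assume that $A(\rho)$ is hyperbolic and has an unstable eigenvalue for every $\rho\in\mathcal P$. The following statements hold for all sufficiently large $T$, with constants independent of $T$.*

- *(a) $\nu_{\rm LMI}(T)\ge c\min_{\rho\in\mathcal P}\sigma(T,\rho)$.*
- *(b) If the system is $m$-excited on a nonempty compact set $\mathcal K\subset\mathcal P$, then $\nu^*(T)\le C\min_{\rho\in\mathcal K}\sigma(T,\rho)$.*

*In particular, $\nu_{\rm LMI}(T)\asymp\nu^*(T)$ if the system is $m$-excited on all of $\mathcal P$.*

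*Proof.* Let $\Pi_+$ and $\Pi_-$ be the unstable and stable spectral projections of $A$. Put $G(t)=e^{At}\Pi_-$ for $t\ge0$ and $G(t)=-e^{At}\Pi_+$ for $t<0$. Cauchy's formula over fixed contours gives $\alpha>0$ such that

$$
\|G(t)\|+\|\partial_iG(t)\|\le Ce^{-\alpha|t|}
$$

uniformly on $\mathcal P$. In particular, $\sigma(T,\rho)\le Ce^{-\alpha T}$.

(a) Write $\sigma=\min_{\mathcal P}\sigma(T,\cdot)$, which we may assume positive. For $l\in\mathbb Z$ and $\tau\in[0,T]$, put

$$
\varphi(t)=\int_0^TG(t-s)B\,ds,\qquad R_l(\tau)=\begin{bmatrix}\varphi(\tau-lT)\\ \delta_{l0}I_m\end{bmatrix},\qquad Y=\int_0^\infty G(t)G(t)^\top dt, \tag{13}
$$

where $\delta_{l0}$ is the Kronecker symbol. The function $\varphi$ is the bounded frozen response to a unit pulse on $[0,T]$, so $\partial_\tau R_l=A_aR_l$. The norms of $R_l$ and $\partial_iR_l$ are at most $Ce^{-\alpha T\max(|l|-1,0)}$. Also,

$$
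\operatorname{Sym}[AY]=-\Pi_-\Pi_-^\top,\qquad c\,\Pi_-\Pi_-^\top\preceq Y\preceq C\,\Pi_-\Pi_-^\top.
$$

For large $T$, the matrix

$$
\hat Z=\sum_{l\in\mathbb Z}2^{-l}R_lR_l^\top+2^{-\tau/T}\operatorname{diag}(Y,0)
$$

is thus continuously differentiable, and

$$
\partial_\tau\hat Z-\operatorname{Sym}[A_a\hat Z]=2^{-\tau/T}\operatorname{diag}\Big(\Pi_-\Pi_-^\top-\frac{\log2}{T}Y,\ 0\Big)\succeq0.
$$

Shifting the index $l$ gives $\hat Z_{xx}(T,\rho)=\frac12\hat Z_{xx}(0,\rho)$.

Let $\zeta=(p,v)\in\mathbb R^n\times\mathbb R^m$. For $l\ge1$ we have $p^\top\varphi(\tau-lT)=-q^\top\Gamma_l$, where $q=(e^{A\tau}\Pi_+)^\top p$ lies in $\mathcal U(\rho)$ and $|q|\ge ce^{\alpha\tau}|\Pi_+^\top p|$. Keeping only $Y$ and the terms $0\le l\le n$, we get

$$
\zeta^\top\hat Z\zeta\ge c\Big(|\Pi_-^\top p|^2+|\varphi(\tau)^\top p+v|^2+\sigma^2e^{2\alpha\tau}|\Pi_+^\top p|^2\Big)\ge c\,\sigma^2e^{2\alpha\tau}|\zeta|^2.
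$$

The last step uses the boundedness of $\varphi$ and of $\sigma e^{\alpha\tau}$. The Cauchy–Schwarz inequality and the bounds on $\partial_iR_l$ and $\partial_iG$ now give

$$
|\zeta^\top(\partial_i\hat Z)\zeta|\le C|\zeta|\,(\zeta^\top\hat Z\zeta)^{1/2}\le C\sigma^{-1}e^{-\alpha\tau}\,\zeta^\top\hat Z\zeta.
$$

Take $Z=\psi\hat Z$ with $\psi(\tau)=\exp\big(\tfrac12(1-e^{-\alpha\tau})\big)$. Since $\dot\psi/\psi=\frac\alpha2e^{-\alpha\tau}$, condition (11) holds for $\nu\le c\sigma$. Since $\psi(T)<2\psi(0)$, Lemma 9 gives (12).

(b) Fix $\rho_\circ\in\mathcal K$ and suppose that a controller is stabilizing for some $\nu\in(0,\nu_0]$, with $\nu_0$ from Lemma 5. Use independent excursions and the notation of the proof of Theorem 6. The matrix $\Lambda=e^{-A_+T}$ satisfies $\|\Lambda\|\le Ce^{-\alpha T}$. The trajectories are uniformly bounded, so (3) can be solved backward:

$$
y_k=-\sum_{l\ge0}\big(Q^\top\Gamma_lu_{k+l}+\Lambda^lQ^\top W_{k+l}z_{k+l}\big).
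$$

Let $\mathcal F_k$ be generated by $x_0$ and the excursions before $t_k$. The operator $\mathsf D_k=\mathbb E[\,\cdot\,|\mathcal F_{k+1}]-\mathbb E[\,\cdot\,|\mathcal F_k]$ is an orthogonal projection in $L^2$. Applying it gives

$$
Q^\top(W_k-\bar W)z_k=-\sum_{l\ge1}\big(Q^\top\Gamma_l\,\mathsf D_ku_{k+l}+\Lambda^lQ^\top\bar W\,\mathsf D_kz_{k+l}\big). \tag{14}
$$

Let $q$ attain $\sigma(T,\rho_\circ)$. By the Cayley–Hamilton theorem for $\Lambda$, the rows $q^\top\Gamma_l$ obey a linear recurrence of order at most $n$. For large $T$, the moduli of its coefficients sum to at most $1/2$. Hence $\sum_{l\ge1}|q^\top\Gamma_l|\le2n\,\sigma(T,\rho_\circ)$. Multiply (14) by $q^\top Q$, take $L^2$ norms and use (4):

$$
c\nu\|z_k\|_{L^2}\le\big(2n\,\sigma(T,\rho_\circ)+C\nu e^{-\alpha T}\big)\sup_j\|z_j\|_{L^2}.
$$

The supremum is finite and positive. Taking the supremum over $k$ gives $\nu\le C\sigma(T,\rho_\circ)$ for large $T$. This bound is eventually smaller than $\nu_0$, so rates above $\nu_0$ are excluded as well. ♦

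Theorem 10 allows complex poles, Jordan blocks and nearly pathological periods. Their effect is contained in $\sigma$, which is computed from frozen models only.

### 4.3 The exponent for real unstable poles

**Corollary 11 (Every $m$-th pole).** *Assume that, for every $\rho$, the matrix $A(\rho)$ is hyperbolic and its unstable eigenvalues $a_1>\dots>a_d$, $d\ge1$, are real and simple, with unit left eigenvectors $p_i$. Assume that any $\min(m,d)$ consecutive vectors among the $\beta_i=B^\top p_i$ are linearly independent. Put*

$$
h_m(\rho)=a_1+a_{m+1}+a_{2m+1}+\cdots,\qquad \bar h_m=\max_{\mathcal P}h_m,
$$

*where the indices run up to $d$. Then $\nu_{\rm LMI}(T)\ge ce^{-\bar h_mT}$ for large $T$. If the system is also $m$-excited at a maximizer of $h_m$, then, for large $T$,*

$$
\nu_{\rm LMI}(T)\asymp\nu^*(T)\asymp e^{-\bar h_mT}.
$$

*Proof.* By Theorem 10, it suffices to prove that $\sigma(T,\rho)\asymp e^{-h_m(\rho)T}$ uniformly in $\rho$. We have $p_i^\top\Gamma_l=a_i^{-1}(1-e^{-a_iT})e^{-la_iT}\beta_i^\top$. So $\sigma$ is comparable to the smallest singular value of the $d\times nm$ matrix whose row $i$ has the blocks $e^{-la_iT}\beta_i^\top$, $l=1,\dots,n$.

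Let $M_k$ be the largest modulus of its $k\times k$ minors, with $M_0=1$. It is comparable to the product of the $k$ largest singular values, so $\sigma\asymp M_d/M_{d-1}$. We claim that

$$
M_k\asymp\exp\Big(-T\sum_{j=1}^k\lceil j/m\rceil\,a_{d-k+j}\Big).
$$

Each term of a minor assigns block indices to $k$ rows and uses each index at most $m$ times. The upper bound then follows from the rearrangement inequality.

For the lower bound, take the last $k$ rows, all columns of the first $\lfloor k/m\rfloor$ blocks, and the remaining columns from the next block. Expand the minor along the blocks. One term assigns consecutive rows to successive blocks. By the independence assumption, the remaining columns can be chosen so that its coefficient is uniformly bounded away from zero. All other terms are exponentially smaller because the $a_i$ are uniformly separated. This proves the claim.

Finally, the exponent of $M_d/M_{d-1}$ is $\sum_j\big(\lceil j/m\rceil-\lceil(j-1)/m\rceil\big)a_j=h_m$. ♦

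Under all the assumptions of the corollary, periodic simultaneous updates need the update rate $(m\bar h_m+o(1))/\log(1/\nu)$. For $m=1$ this is the optimal value of Theorem 8. For $m\ge2$ we have $m\bar h_m>\bar h$, so the protocol of Theorem 7 uses strictly fewer actuator updates. With two inputs and unstable poles $4,3,2,1$, the two constants are $12$ and $10$.

### 4.4 The exact constant for single-input systems

Assume now that $m=1$ and that, for every $\rho$, the pair $(A,B)$ is controllable and $A$ has eigenvalues $a_1>\dots>a_n>0$. Let $p$ be a left eigenvector for $a_1$, and define

$$
b=A^{-1}B,\qquad \gamma_i=\frac{p^\top\partial_ib}{p^\top b},\qquad \kappa(\rho)=\frac1{a_1}\sum_{i=1}^N|\gamma_i|,\qquad \bar\kappa=\max\{\kappa(\rho):h(\rho)=\bar h\}.
$$

The number $\gamma_i$ measures how the equilibrium $-bu$ of a held input moves along the fastest mode.

**Theorem 12 (Exact constant).** *Under the assumptions of this subsection, and with $1/0=\infty$,*

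$$
\lim_{T\to\infty}e^{\bar hT}\nu_{\rm LMI}(T)=\lim_{T\to\infty}e^{\bar hT}\nu^*(T)=\frac1{\bar\kappa}.
$$

*In particular, $\nu_{\rm LMI}(T)/\nu^*(T)\to1$ whenever $\bar\kappa>0$.*

*Proof. Step 1: coordinates.* Here $\Pi_+=I$, and (13) gives

$$
\varphi(\tau)=-b+e^{-A(T-\tau)}b,\qquad \varphi(\tau-lT)=-e^{A\tau}\Gamma_l\quad(l\ge1).
$$

Write $b=\sum v_j$ with $Av_j=a_jv_j$. By controllability and compactness, the $v_j$ form a uniformly well-conditioned basis. With $\omega_j=e^{-a_jT}$, we have $\Gamma_l=\sum_j\omega_j^l(1-\omega_j)v_j$. Hence $\mathcal C=[\Gamma_1\ \cdots\ \Gamma_n]$ is invertible, and $\mathcal C^{-1}v_j$ lists, by increasing degree, the coefficients of the polynomial

$$
\frac1{\omega_j(1-\omega_j)}\prod_{k\ne j}\frac{\omega-\omega_k}{\omega_j-\omega_k}.
$$

For $j=1$ its leading coefficient is $(-1)^{n-1}e^{hT}(1+O(e^{-cT}))$. For $j>1$ the leading coefficient is $O(e^{hT}\omega_1/\omega_j)$. In each case the other coefficients are exponentially smaller than the leading one. In particular, $\|\mathcal C^{-1}\|\le Ce^{hT}$.

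The matrix $R=[R_0\ \cdots\ R_n]$ is thus invertible. Write $z=R(\tau,\rho)\eta$, and let $e_0,\dots,e_n$ be the coordinate vectors for $\eta$. Between samples,

$$
\dot\eta=\sum_i\dot\rho_iH_i\eta,\qquad H_i=-R^{-1}\partial_iR.
$$

Row $0$ of $H_i$ vanishes, and the other entries of column $l$ form the vector $\mathcal C^{-1}e^{-A\tau}\partial_i\varphi(\tau-lT)$. Moreover, $\|e^{-A\tau}\|\le Ce^{-\alpha\tau}$ and $\partial_i\varphi(\tau-lT)=-\delta_{l0}\partial_ib+O(e^{-\alpha(T-\tau)})$. The coefficient of $v_1$ in $\partial_ib$ is $\gamma_i$. Therefore, uniformly in $\tau$ and $\rho$,

$$
e^{-h(\rho)T}H_i=(-1)^n\gamma_ie^{-a_1\tau}e_ne_0^\top+O(e^{-cT}). \tag{15}
$$

At a sample, continuity of $x$ reads $\sum_{l=1}^n\Gamma_{l-1}\eta_l=\sum_{l=0}^n\Gamma_l\eta_l^+$. Whatever the new input, it follows that

$$
\eta^+=(\eta_1,\dots,\eta_n,0)+v\chi \tag{16}
$$

for some $v\in\mathbb R$. Here $\chi=e_n+O(e^{-cT})$ lists the coefficients of the characteristic polynomial of $e^{-AT}$.

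*Step 2: feasibility.* Let $\nu=\nu_1e^{-\bar hT}$, where $\nu_1>0$ is fixed and $\nu_1\bar\kappa<\theta<\theta'<1$. For large $T$, compactness gives $\nu e^{h(\rho)T}\kappa(\rho)\le\theta$ on $\mathcal P$. By (15),

$$
\sum_i\mu_iH_i=w\,e_ne_0^\top+O(e^{-cT}),\qquad |w|\le f:=\theta a_1e^{-a_1\tau}.
$$

Let $D=\operatorname{diag}(D_0,\dots,D_n)$, where

$$
D_0=(\theta'-\theta+\theta e^{-a_1\tau})^{-1},\qquad D_n=\theta'-\theta e^{-a_1\tau},
$$

and the other entries are constants with $1/\theta'>D_1>\dots>D_{n-1}>\theta'$. The matrices $D$, $D^{-1}$ and $\partial_iD$ are uniformly bounded, and

$$
\partial_\tau D=f\,(D_0^2e_0e_0^\top+e_ne_n^\top)\succeq\operatorname{Sym}[w\,e_ne_0^\top D].
$$

For $Z=e^{\tau/T^2}RDR^\top$, condition (11) is equivalent to

$$
T^{-2}D+\partial_\tau D+\sum_i\mu_i\partial_iD\succeq\operatorname{Sym}\Big[\sum_i\mu_iH_iD\Big].
$$

This holds for large $T$, because $T^{-2}D$ dominates the exponentially small terms. Furthermore,

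$$
Z_{xx}(T)=e^{1/T}\sum_{l=1}^nD_l(T)\Gamma_{l-1}\Gamma_{l-1}^\top,\qquad Z_{xx}(0)\succeq\sum_{l=1}^nD_{l-1}(0)\Gamma_{l-1}\Gamma_{l-1}^\top.
$$

The vectors $\Gamma_0,\dots,\Gamma_{n-1}$ form a basis, and $e^{1/T}D_l(T)<D_{l-1}(0)$ for large $T$. Lemma 9 applies, so $\liminf e^{\bar hT}\nu_{\rm LMI}(T)\ge1/\bar\kappa$.

*Step 3: impossibility.* Let $\bar\kappa>0$ be attained at $\rho^*$, and let $\nu=\theta e^{-\bar hT}/\bar\kappa$ with $\theta>1$ fixed. Choose $\rho_\circ=\rho^*+O(\nu T)$ in $\mathcal P$ at distance at least $\nu T$ from its boundary. On each period use one of the two excursions

$$
\rho_i(\tau)=\rho_{\circ,i}\pm\nu\min(\tau,T-\tau)\operatorname{sign}\gamma_i(\rho^*),\qquad i=1,\dots,N.
$$

Along them $h(\rho)T=\bar hT+o(1)$, because $h=\operatorname{tr}A$ is Lipschitz. By (15), $\sum_i\dot\rho_iH_i$ is a scalar multiple of $e_ne_0^\top$ plus a remainder whose $L^1$ norm tends to zero. The scalar has bounded $L^1$ norm, and its integrals along the two excursions tend to $\theta$ and $-\theta$. Since $(e_ne_0^\top)^2=0$, the two transition matrices for $\eta$ are $I\pm\theta e_ne_0^\top+o(1)$.

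Put $\lambda=\theta^{1/n}$ and $V=\sum_{l=1}^n\lambda^{-l}|\eta_l|$, where $x(t_k)=-\sum_{l=1}^n\Gamma_{l-1}\eta_l$. As $\rho(t_k)=\rho_\circ$, this is a fixed norm of $x(t_k)$. After the controller has determined $v$ in (16), choose the excursion for which $|v\pm\theta\eta_1|=|v|+\theta|\eta_1|$. At the next sample,

$$
V_{\rm next}\ge\lambda V+\lambda^{-n}|v|-o(1)(V+|v|)\ge\sqrt\lambda\,V
$$

for large $T$. Every causal controller thus has a diverging trajectory, and $\limsup e^{\bar hT}\nu^*(T)\le1/\bar\kappa$. Together with $\nu_{\rm LMI}\le\nu^*$, this proves the theorem. ♦

### 4.5 Examples

The following systems are the three sampled-data examples of [1].

**Example 13.** Let $\mathcal P=[0,1]$ and

$$
A=\begin{bmatrix}3-\rho&1\\1-\rho&2+\rho\end{bmatrix},\qquad B=\begin{bmatrix}1\\1+\rho\end{bmatrix}.
$$

The eigenvalues are $\frac12\big(5\pm\sqrt{1+4(1-\rho)^2}\big)$, so $h\equiv5$. Since $\det[B\ \ AB]=\rho^2-2\rho-1\ne0$, Theorem 12 applies. With $p=(a_1-2-\rho,\,1)$ and $b=(1,\,2+3\rho-\rho^2)/(5+2\rho-\rho^2)$, we find

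$$
\kappa(\rho)=\frac{a_1+2(1-\rho)}{a_1^2(a_1-1)(5-a_1)}.
$$

This function decreases on $[0,1]$. Hence, as $T\to\infty$,

$$
\nu_{\rm LMI}(T)\sim\nu^*(T)\sim\frac{175+65\sqrt5}{38}\,e^{-5T}\approx8.43\,e^{-5T}.
$$

**Example 14.** Let $\mathcal P=[-1,1]$ and [3]

$$
A=\begin{bmatrix}2\rho&1.1+\rho\\-2.2+\rho&-3.3+0.1\rho\end{bmatrix},\qquad B=\begin{bmatrix}2\rho\\0.1+\rho\end{bmatrix}.
$$

The trace is negative. One eigenvalue $a$ crosses zero at $\rho\approx0.415$ and increases to $\bar h=\sqrt{4.24}-0.6\approx1.459$ at $\rho=1$. Its left eigenvector $p=(a+3.3-0.1\rho,\,1.1+\rho)$ satisfies $p^\top B>0$ whenever $a\ge0$, so Assumption 2 holds.

At $\rho=1$, excitation amounts to the observability of $(p^\top E_1,A_a)$. The eigenvectors of $A_a$ are approximately $(2.1,-0.541,0)$, $(2.1,-4.659,0)$ and $(-2.245,1.186,1)$. On them, $p^\top E_1$ takes the nonzero values $21.3$, $1.29$ and $-8.44$. Theorem 8 gives $\mathcal R(\nu)\sim\bar h/\log(1/\nu)$, although the system is not hyperbolic everywhere.

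**Example 15.** Let $\mathcal P=[-1,1]$ and [4]

$$
A=\begin{bmatrix}0&1\\0.1&0.4+0.6\rho\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
$$

Here $\bar h=(1+\sqrt{1.4})/2\approx1.092$ is attained at $\rho=1$. The equilibria do not depend on $\rho$, so Definition 3 fails. The lower bound can still be obtained directly.

The vector $\xi=(x_1+10u,\,x_2)$ obeys $\dot\xi=A(\rho)\xi$ between updates. The function (2) equals $0.6\,(q^\top e^{-As}B)\,\xi_2(s)$. It is not identically zero for any nonzero $q\in\mathbb R^2$ and nonzero $\xi(0)$. The proof of Lemma 5, applied to $\xi$ at $\rho_\circ=1$, gives $\operatorname{Var}(q^\top Wz)\ge c\nu^2|q|^2|\xi|^2$ for all $q$. Take $q^\top=B^\top e^{AT_k}$, whose norm is at least $ce^{\bar hT_k}$. Then (3) yields

$$
\mathbb E\,x_2(t_{k+1})^2\ge c\nu^2e^{2\bar hT_k}\,\mathbb E\,x_2(t_k)^2.
$$

Iterating this inequality, and using Theorem 7 and the first part of Corollary 11, we obtain $\mathcal R(\nu)\sim\bar h/\log(1/\nu)$ and $\nu_{\rm LMI}(T)\asymp\nu^*(T)\asymp e^{-\bar hT}$.

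## 5 Discussion and Future Works

The results concern slow parameters and long sampling intervals, and their constants depend on the system. They do not replace the numerical solution of the LMIs at moderate values of $\nu$ and $T$. The impossibility bounds for a period $T$ also apply under any range dwell-time constraint whose interval contains $T$. The matching designs, however, assume that the sampling instants are known in advance.

Two restrictions in Theorem 8 cannot simply be dropped. Some excitation is needed, as constant systems show, although Example 15 shows that Definition 3 is not the weakest possible condition. The schedule must also be independent of the state. An event-triggered controller can drive a scalar system through the origin and switch the input off at the crossing, because the timing of an update carries information of its own [18]. The laws for self-triggered and event-triggered gain scheduling remain to be found. The same is true of the exact constant in the presence of stable modes or several inputs, and of the output-feedback case.
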